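# Learning From Biased Soft Labels With Dependent Errors: A Phase Transition at √Δ + √γ = 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan et al. measure a biased teacher by its unreliability degree Δ and its ambiguity degree γ, and propose Δ + γ < 1 as a condition for its soft labels to be effective. Their analysis treats errors on different instances as mutually independent, although all the soft labels come from one teacher. We determine what can be learned when the instances are i.i.d. but the teacher's errors are only t-wise independent. For every class-conditional teacher and every finite hypothesis class, a certificate condition characterizes the sample complexity up to polynomial losses. We then prove a dichotomy over teachers, whose boundary in the two indicators is √Δ + √γ = 1. On and above this curve, a student with unlimited computation learns from polynomially many examples exactly the classes that are learnable with statistical queries. Below it, the student can be exponentially stronger. For model families closed under small Boolean combinations, the statistical query limit holds at every positive noise level. Finally, empirical risk minimization can fail for linear students with superpolynomially many examples, where a polynomial-time student succeeds.

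## 1 Introduction

In knowledge distillation and weakly-supervised learning, a student is trained on soft labels that may be far from the truth. Yuan et al. (2023) observed that a teacher with accuracy below 30% can still produce a good student. They explain this through the set of the teacher's top k labels. The true label is missing from this set with probability Δ, and a given wrong label is present with probability at most γ. When Δ + γ < 1, the true label is the most frequent one. With independent errors, empirical risk minimization (ERM) then learns any finite class from a number of examples logarithmic in its size.

Independence enters their proof where a probability over the sample is written as a product over instances. It is a strong assumption for distillation, because the teacher is trained once and all its mistakes share the same randomness. Even if repeated training runs show that the mistakes on any two, or any ten, instances are independent, mutual independence does not follow. We therefore ask:

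> *When are biased soft labels effective if the teacher's errors have only limited independence?*

An example shows what can go wrong. Let the target f be a random parity on {0,1}^d. The teacher draws a second random parity g once, and labels each instance by f or g according to a fair coin. On distinct nonzero instances, its errors have rate 1/4 and are exactly pairwise independent. Yet the data are symmetric in f and g, so no student can tell which is the target.

We show that such a decoy exists for every class that is hard for statistical queries (SQ), and we identify exactly which teachers can hide it. The contributions are as follows.

- For every class-conditional teacher, we give a necessary and sufficient condition for learning under t-wise independence (Theorem 1).
- We prove a dichotomy. A *symmetrizable* teacher limits every student to SQ learning, and every other teacher allows an exponential advantage over SQ (Theorem 2). In terms of Δ and γ, the boundary is √Δ + √γ = 1 (Theorem 3).
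- At any positive noise level, teaching small Boolean combinations of a class requires the class to be SQ learnable (Theorem 4).
- ERM can be superpolynomially worse than an efficient student, already for halfspaces and arbitrarily small constant noise (Theorem 5).

All the lower bounds on sample size are unconditional. Except for the one about ERM, they apply to arbitrary students.

## 2 Related Work

**Soft labels and partial labels.** The ambiguity degree is due to Cour et al. (2011). Liu and Dietterich (2014) used it to prove ERM learnability, and Yuan et al. (2023) added the unreliability degree. Wang et al. (2020) treat general indirect supervision. These works assume independent examples. Wei et al. (2021) and Lang et al. (2024) give sufficient conditions for learning from a fixed teacher under expansion assumptions on the data. Dagan et al. (2019) prove learning bounds for dependent data under Dobrushin's condition. In our setting the instances remain i.i.d., and only the teacher's reports are dependent.

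**Statistical queries.** Kearns (1998) showed that SQ algorithms tolerate independent label noise and asked about the converse. Blum et al. (2003) and Feldman (2017) gave separations. Our main theorem shows that an information-theoretic converse holds for pairwise independent binary noise exactly when the noise rate is at least 1/4. Dimensions characterizing SQ complexity were developed by Blum et al. (1994), Szörényi (2009) and Feldman (2012, 2017), and our elimination and covering arguments follow that line. Brennan et al. (2021) relate SQ to low-degree tests through the moment identity that we use in Lemma 1. Diakonikolas et al. (2025) prove SQ lower bounds for multiclass linear classification with independent noise.

**Borrowed techniques.** Confusing a decoder with a decoy is the symmetrizability argument for arbitrarily varying channels (Ericson, 1985; Csiszár and Narayan, 1988), and the value 1/4 is familiar from the Plotkin bound. Here the class is arbitrary, and the noise must have prescribed marginals and exact t-wise independence. Correcting approximate independence to exact independence goes back to Alon et al. (2003); see also O'Donnell and Zhao (2018). The student in Theorem 2(a) combines Feldman's iterative reconstruction with the exponential mechanism, as in Hardt et al. (2012). Its stability analysis is in the spirit of Impagliazzo et al. (2022).

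Section 3 states the theory. Section 4 applies it to three weakly-supervised settings. The remaining proofs are in the appendix.

## 3 Methodology

### 3.1 Preliminary

Let $\mathcal X$ be a finite instance space with distribution $\mu$, let $\mathcal Y=\{1,\dots,c\}$, and let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ with $|\mathcal H|\ge2$. The student knows $\mu$; Section 4.3 treats unknown $\mu$. Write $\operatorname{dist}(f,g)=\Pr_\mu(f(x)\ne g(x))$, and let $e_f(x)$ be the one-hot vector of $f(x)$. For vector-valued functions, put $\langle u,v\rangle=\mathbb E_x\sum_a u(x,a)v(x,a)$. A *query* is such a function with entries in $[-1,1]$.

**Teachers.** The teacher's report lies in a finite set $\mathcal S$ with $|\mathcal S|\ge2$. It may be a top-k set, a candidate set, or a soft label at finite precision. A *teacher type* is a tuple $\mathcal Q=(\mathcal Q_y)_{y\in\mathcal Y}$ of nonempty closed convex sets of laws on $\mathcal S$. It is a *channel* if each $\mathcal Q_y$ is a single law $P_y$.

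Fix an even $t\ge2$, and draw $x_1,\dots,x_n$ i.i.d. from $\mu$. A *t-wise teacher* of type $\mathcal Q$ for the target $f$ produces reports $S_1,\dots,S_n$ such that, conditionally on all the instances,

1. the law of $S_i$ belongs to $\mathcal Q_{f(x_i)}$, and
2. any $t$ of the reports are independent.

Let $n_t(\mathcal H,\varepsilon)$ be the least $n$ for which some student, given the pairs $(x_i,S_i)$, outputs $h$ with $\operatorname{dist}(h,f)\le\varepsilon$ with probability at least $0.9$. This must hold for every $f\in\mathcal H$ and every such teacher. The student may be randomized, improper and computationally unbounded. Any larger $n$ also suffices, as one sees by conditioning on the unused instances.

**The two indicators.** For $\Delta+\gamma<1$, let $\mathcal Q(\Delta,\gamma)$ be the type whose reports are subsets of $\mathcal Y$, constrained only by
$$\Pr(y\in S)=1-\Delta,\qquad \Pr(j\in S)=\gamma\quad(j\ne y).$$
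When $k=1-\Delta+(c-1)\gamma$ is an integer, the top-k type $\mathcal Q^{k}(\Delta,\gamma)$ also requires $|S|=k$. These teachers meet the definitions of Yuan et al., so lower bounds for them apply in that setting.

A type is *B-decodable* if some $\psi:\mathcal S\to\mathbb R^c$ satisfies $\|\psi(S)\|_1\le B$ and $\mathbb E_P\psi=e_y$ for all $y$ and all $P\in\mathcal Q_y$. Both types above are decodable, with $\psi_j(S)=(\mathbb I(j\in S)-\gamma)/(1-\Delta-\gamma)$.

**Statistical queries.** An SQ algorithm adaptively submits queries $\phi$ on $\mathcal X\times\mathcal Y$ and receives $\langle e_f,\phi\rangle$ up to an adversarial error $\tau$. Let $\mathrm{SQ}(\mathcal H,\varepsilon,\tau)$ be the least number of queries with which a deterministic algorithm always reaches error $\varepsilon$. This quantity involves only clean labels. Throughout, $\varepsilon,\tau\in(0,1)$, and implicit constants are absolute unless indicated.

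### 3.2 Theoretical Analysis

We begin with a condition that covers every channel. A *labeling* $T$ assigns a law on $\mathcal S$ to each instance; an example is $P_f:x\mapsto P_{f(x)}$. Give each $f\in\mathcal H$ a set $\Phi_f$ of queries on $\mathcal X\times\mathcal S$. Say that $T$ *passes* $f$ if
$$|\langle T-P_f,\phi\rangle|\le\tau\quad\text{for all }\phi\in\Phi_f .$$
The *certificate size* $\mathrm C(\mathcal H,\varepsilon,\tau)$ is the least $q\ge1$ for which there are sets with $|\Phi_f|\le q$ such that no labeling passes two hypotheses at distance more than $\varepsilon$.

**Theorem 1.** *For every channel, with $K=|\mathcal S|$, the following hold.*

*(a)* $\ n_t(\mathcal H,\varepsilon)=O\big(\tau^{-2}\,(t\,\mathrm C(\mathcal H,\varepsilon,\tau)^{2/t}+\log|\mathcal H|)\big)$.

*(b) If $n\ge n_t(\mathcal H,\varepsilon)$, then* $\ \mathrm C\big(\mathcal H,2\varepsilon,(Kn)^{-O(1)}\big)\le (Kn)^{O(t)}\log^2(2|\mathcal X|)$.

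The proof is in Appendix A.4. A certificate may be chosen with knowledge of the target, whereas an SQ algorithm has to find its queries. Whether this freedom helps depends on one finite-dimensional property of the teacher.

**Definition.** A type is *symmetrizable at* a law $p$ on $\mathcal Y$ if there are laws $W(y,y')=W(y',y)$ on $\mathcal S$ with
$$\sum_{y'}p_{y'}W(y,y')\in\mathcal Q_y\quad\text{whenever }p_y>0. \tag{1}$$
It is *symmetrizable* if this holds at every $p$.

In words, the teacher can treat the true label and a decoy label drawn from $p$ in the same way, and still look like a legitimate teacher for the true label.

**Theorem 2 (Main theorem).** *Let $\mathcal Q$ be a teacher type.*

*(a) If $\mathcal Q$ is B-decodable and $q\ge\max\{3,\mathrm{SQ}(\mathcal H,\varepsilon,\tau)\}$, then*
$$n_t(\mathcal H,\varepsilon)\le t\,q^{2/t}\,\big(Bc\,\tau^{-1}\log q\big)^{O(1)} .$$

*(b) If $\mathcal Q$ is symmetrizable, then for every $\mu$, every $\mathcal H$ and every $n\ge\max\{n_t(\mathcal H,\varepsilon),1/\varepsilon\}$,*
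$$\mathrm{SQ}\big(\mathcal H,3\varepsilon,(cn)^{-O(1)}\big)\le(cn)^{O(t)}\log|\mathcal H| .$$

*(c) If $\mathcal Q$ is not symmetrizable, there is $\varepsilon_0>0$ with the following property. For all large $\ell$, some class $\mathcal H_\ell$ under the uniform distribution on $\{0,1\}^{2\ell}$ has*
$$n_2(\mathcal H_\ell,0)=O_{\mathcal Q}(\ell)\qquad\text{and}\qquad \mathrm{SQ}(\mathcal H_\ell,\varepsilon_0,\tau)\ge(2^\ell-1)\tau^2/c .$$

Consider a fixed decodable, symmetrizable type and classes with $\log|\mathcal H|$ polynomial. By (a) and (b), polynomially many examples suffice if and only if $\mathrm{poly}^{\,t}$ statistical queries of inverse-polynomial tolerance suffice. The order of independence thus sets the exponent of the query budget. By (c), this equivalence holds for no other decodable type.

**Theorem 3.** *For every $c\ge2$, the type $\mathcal Q(\Delta,\gamma)$ is symmetrizable if and only if*
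$$\sqrt\Delta+\sqrt\gamma\ge1 .$$
*For the top-k type $\mathcal Q^k(\Delta,\gamma)$ the condition is always necessary. It is sufficient if $c=2$, and also if the inequality is strict and $c\ge c_0(\Delta,\gamma)$.*

The region Δ + γ < 1 therefore contains two phases. Both occur among the CIFAR-10 parameter settings of Yuan et al.: $(0.1,0.3)$ lies below the curve and $(0.3,0.3)$ lies above it.

Three lemmas give Theorem 2(b). Let $\mathcal A$ be a finite alphabet. A finitely supported random map $T$ from $\mathcal X$ to laws on $\mathcal A$ is *$(\tau,\kappa)$-hidden around* a fixed map $m$ if
$$\Pr\big(|\langle T-m,\phi\rangle|>\tau\big)\le\kappa\quad\text{for every query }\phi .$$
A random hypothesis $g$ is *$(\tau,\kappa)$-hidden* if $e_g$ is hidden around $\mathbb E e_g$. For an alphabet of size $K\ge2$, set
$$N=1000Kn,\qquad \tau_0=N^{-4},\qquad \kappa_0=N^{-4t}. \tag{2}$$

**Lemma 1.** *Let $T$ be $(\tau_0,\kappa_0)$-hidden around $m$. Draw $T$ once, and then draw $x_i\sim\mu$ and $a_i\sim T(x_i)$ independently for $i\le n$. This sample is within total variation $0.01$ of one in which the $x_i$ are i.i.d. from $\mu$ and, conditionally on them, the $a_i$ are exactly t-wise independent with laws $m(x_i)$.*

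**Lemma 2.** *Let $n\ge n_t(\mathcal H,\varepsilon)$ and take $K=c$. Let $f,g$ be independent copies of a $(\tau_0,\kappa_0)$-hidden random hypothesis in $\mathcal H$, and put $z=\mathbb Ee_g$. If $\mathcal Q$ is symmetrizable at every $z(x)$, then $\Pr(\operatorname{dist}(f,g)\le2\varepsilon)\ge0.78$.*

**Lemma 3.** *Let $5\kappa\le\tau\le\varepsilon$. Suppose that every nonempty $V\subseteq\mathcal H$ whose uniformly random element is $(\tau,\kappa)$-hidden has a member within $2\varepsilon$ of at least half of $V$. Then $\mathrm{SQ}(\mathcal H,3\varepsilon,\tau/4)\le1+2\kappa^{-1}\ln|\mathcal H|$.*

Lemma 3 says that an SQ-hard class contains a hidden, spread-out set of hypotheses. Symmetrizability lets the teacher use a random member of this set as a decoy, and Lemma 1 makes the resulting errors exactly t-wise independent. The lemmas are proved in Appendices A.1–A.3, and Theorems 2 and 3 in A.5 and A.6.

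### 3.3 Customized Teachers With Small Bias

Below the curve, some SQ-hard classes can be taught. This advantage disappears if the model family is rich enough to let the teacher make its decoy rare. For $r\ge1$, let $\mathcal H^{(r)}$ consist of the classifiers
$$F(x)=\begin{cases}2&\text{if }g_{2l-1}(x)<g_{2l}(x)\text{ for all }l\le r,\\ 1&\text{otherwise,}\end{cases}\qquad g_1,\dots,g_{2r}\in\mathcal H .$$
For binary $\mathcal H$, these are conjunctions of $r$ hypotheses and $r$ negated hypotheses.

**Theorem 4.** *Suppose some $P_1\in\mathcal Q_1$ and $P_2\in\mathcal Q_2$ satisfy $P_2\le2^rP_1$ pointwise. Put $\varepsilon_r=(\varepsilon/2)^r/4$. If $n\ge\max\{n_t(\mathcal H^{(r)},\varepsilon_r),1/\varepsilon_r\}$, then*
$$\mathrm{SQ}\big(\mathcal H,3\varepsilon,(cn)^{-O(1)}\big)\le(cn)^{O(t)}\log|\mathcal H| .$$

The choice of student also matters. The ERM student of Yuan et al. minimizes the fraction of examples with $h(x_i)\notin S_i$.

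**Theorem 5.** *Fix $t$ and $\eta\in(0,1/2)$. Let $c=2$, $k=1$ and $\Delta=\gamma=\eta$, and let $\mathcal H$ be the affine halfspaces on $\{\pm1\}^d$. There are constants $a,A>0$ and, for infinitely many $d$, a distribution and a target with the following property. Whenever*
$$Ad\le n\le\exp\!\big(a(\log d/\log\log d)^2\big),$$
*some t-wise teacher makes every ERM solution have error at least $a$, with probability at least $0.98$.*

*In contrast, one student running in time $\mathrm{poly}(d,1/\varepsilon,1/(1-2\eta))$ reaches error $\varepsilon$ with probability at least $0.9$, for every distribution, target and 2-wise teacher.*

ERM fails here because the class can imitate the teacher's mistakes. The efficient student succeeds because its queries are unlikely to find them. The proofs are in Appendices A.7 and A.8.

## 4 Adaptations to Weakly-Supervised Learning

### 4.1 Partial label learning

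In a standard model of unreliable partial labels, the labels enter the candidate set independently. The true label enters with probability $1-\Delta$ and each other label with probability $\gamma$. Then $P_2\le P_1/(\Delta\gamma)$. For top-k sets with uniformly chosen wrong labels, $P_2\le(c/\Delta)P_1$. So Theorem 4 applies to both with constant $r$.

**Corollary 1.** *Fix either channel, with $\Delta,\gamma>0$, and fix $t$. Learning polynomial-size decision trees to a sufficiently small constant error, under the uniform distribution on $\{0,1\}^d$, requires $d^{\Omega(\log d)}$ examples from a t-wise teacher.*

*Proof.* Let $\mathcal H$ be the parities of $\lceil\log_2d\rceil$ variables. Then $\mathrm{SQ}(\mathcal H,1/5,\tau)\ge\tau^2d^{\Omega(\log d)}$, by Blum et al. (1994) or by the orthogonality argument in A.5(c). Every member of $\mathcal H^{(r)}$ is a decision tree of size $d^{O(r)}$. Apply Theorem 4 with $\varepsilon=1/15$. ∎

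With mutually independent reports, polynomially many examples suffice for the same task.

### 4.2 Learning with additive noise

Noise is often added to labels for privacy. A channel is *α-private* if $P_y\le e^\alpha P_{y'}$ for all $y,y'$. Adding Laplace noise of scale $b$ to a one-hot label and quantizing gives $\alpha=2/b$.

**Corollary 2.** *A two-class channel is symmetrizable if and only if $\sqrt{P_1(A^c)}+\sqrt{P_2(A)}\ge1$ for every $A\subseteq\mathcal S$. Every $(\ln3)$-private two-class channel is symmetrizable, and $\ln 3$ is the largest such constant. For any number of classes, every $(\ln2)$-private channel is symmetrizable.*

*Proof.* At $(p,1-p)$, condition (1) asks for a law $\omega=W(1,2)$ with $(1-p)\omega\le P_1$ and $p\omega\le P_2$. Such a law exists exactly when
$$\sum_S\min\Big\{\frac{P_1(S)}{1-p},\frac{P_2(S)}p\Big\}=\min_A\Big(\frac{P_1(A^c)}{1-p}+\frac{P_2(A)}p\Big)\ge1 .$$
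Taking the infimum over $p$ gives the criterion.

Under $(\ln3)$-privacy, $(P_1(A^c),P_2(A))$ lies in the convex hull of $(0,1)$, $(\frac14,\frac14)$, $(1,0)$ and $(1,1)$. The criterion then follows from concavity. Randomized response with flip rate below $1/4$ violates it.

Under $(\ln2)$-privacy, $W(y,y')=P_y+P_{y'}-\sum_jp_jP_j$ is nonnegative and satisfies (1). ∎

### 4.3 Learning without unlabeled data

Knowing $\mu$ corresponds to having unlimited unlabeled data. The equivalence does not need this.

**Corollary 3.** *Suppose $\mathcal Q$ is B-decodable, $q\ge3$, and $\mathrm{SQ}(\mathcal H,\varepsilon,\tau)\le q$ under every distribution. Then one student, without knowing $\mu$, reaches error $3\varepsilon$ from*
$$t\,q^{2/t}(Bc\,\tau^{-1}\log q)^{O(1)}+O(\varepsilon^{-1}\log|\mathcal H|)$$
*examples. Conversely, for symmetrizable $\mathcal Q$, a distribution-free student gives the bound of Theorem 2(b) under every distribution.*

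*Proof.* Condition on the instances and run the student of A.5(a) with their empirical distribution in place of $\mu$. With probability at least $0.96$, its output has empirical distance at most $\varepsilon$ from $f$. Return the empirically nearest member of $\mathcal H$, which has empirical distance at most $2\varepsilon$ from $f$. By the Chernoff bound, its true error exceeds $3\varepsilon$ with probability at most $|\mathcal H|e^{-n\varepsilon/6}$. The converse is immediate. ∎

## 5 Conclusion

With mutually independent errors, Δ + γ < 1 makes every class of short description learnable. With limited independence, certificates determine what can be learned. They are no stronger than statistical queries precisely for symmetrizable teachers, which in the two indicators means √Δ + √γ ≥ 1.

These are worst-case results, and we do not claim that trained networks behave like the teachers constructed here. The upper bounds do not cover instance-dependent inclusion probabilities. The general students need not be computationally efficient. The optimal polynomial exponents remain open, as does the explicit boundary for sets of fixed size outside the cases of Theorem 3.

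## A Appendix

We use one moment bound repeatedly. If $\xi_1,\dots,\xi_n$ are centered and t-wise independent, $t$ is even, and $|\xi_i|\le b$, then
$$\Big\|\frac1n\sum_i\xi_i\Big\|_{L^t}\le b\sqrt{t/n}. \tag{3}$$
Indeed, the t-th moment is the same as under mutual independence. By convexity it is largest for random signs $\pm b$, and Khintchine's inequality applies.

### A.1 Proof of Lemma 1

*Removing rare symbols.* Call $a$ *rare at* $x$ if $m(x,a)<1/N$. Merge the rare symbols into a fixed most likely symbol of $m(x)$, and let $\bar T,\bar m$ be the resulting laws. Queries pull back under merging, so $\bar T$ is $(\tau_0,\kappa_0)$-hidden around $\bar m$. Both laws are supported on symbols with $\bar m(x,a)\ge1/N$.

Apply the hiding assumption to the indicator of the rare symbols. It shows that merging changes the sample with probability at most $n(K/N+\tau_0+\kappa_0)\le0.002$.

*Correcting the law.* Fix the instances. Let $\rho$ be the law of the merged symbols, and let $\nu=\bigotimes_i\bar m(x_i)$. Expanding the product gives
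$$\frac{d\rho}{d\nu}=1+\sum_{I\ne\emptyset}F_I,\qquad F_I(a)=\mathbb E_T\prod_{i\in I}\frac{(\bar T-\bar m)(x_i,a_i)}{\bar m(x_i,a_i)} .$$
Under $\nu$, each $F_I$ has mean zero in each variable $a_i$ with $i\in I$. Put $F=\sum_{1\le|I|\le t}F_I$ and $b=\max|F|$, and define
$$\rho'=\frac{\rho+(b-F)\nu}{1+b}.$$
This is a probability law within total variation $b$ of $\rho$. Its density is $1+(1+b)^{-1}\sum_{|I|>t}F_I$. Hence its marginals on any $t$ coordinates agree with those of $\nu$.

*Bounding the correction.* For $|I|=s$, let $D_I=\mathbb E_T\bigotimes_{i\in I}(\bar T-\bar m)(x_i)$. Then $\max|F_I|\le N^s\|D_I\|_2$. Let $\bar T'$ be an independent copy of $\bar T$. Since the instances are i.i.d.,
$$\mathbb E_x\|D_I\|_2^2=\mathbb E\langle\bar T-\bar m,\bar T'-\bar m\rangle^s\le\tau_0^s+2^s\kappa_0 .$$
The inequality holds because $\bar T'-\bar m$ is a query and the inner product has absolute value at most 2. Using $nN\le N^2/2000$, we obtain
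$$\mathbb E_xb\le\sum_{s=1}^t(nN)^s\big(N^{-2s}+2^{s/2}N^{-2t}\big)\le\sum_{s\ge1}\frac{1+2^{s/2}}{2000^s}<0.002 .$$

*Restoring rare symbols.* Sample from $\rho'$. Independently in each coordinate, split the merged symbol according to the conditional law under $m(x_i)$. The result is t-wise independent with marginals $m(x_i)$. Splitting changes the sample with probability at most $nK/N=0.001$. The three errors sum to less than $0.01$. ∎

### A.2 Proof of Lemma 2

Let $W_x$ satisfy (1) at $z(x)$. Draw $f$, $g$ and the instances. Give the student conditionally independent reports $S_i\sim W_{x_i}(f(x_i),g(x_i))$.

Condition on $f$. By Lemma 1, at a cost of $0.01$ in total variation, we may replace the labels $g(x_i)$ by labels $y_i'\sim z(x_i)$ that are t-wise independent given the instances. The reports are then t-wise independent given the instances. Since $z(x,f(x))>0$, condition (1) puts their laws in $\mathcal Q_{f(x_i)}$.

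So in the original experiment, the output is within $\varepsilon$ of $f$ with probability at least $0.89$. That experiment is symmetric in $f$ and $g$, so the same is true for $g$. Both events hold with probability at least $0.78$, and the triangle inequality finishes the proof. ∎

### A.3 Proof of Lemma 3

Maintain a set $V$ containing the target, starting from $V=\mathcal H$. Let $g$ be uniform on $V$.

Suppose $g$ is not hidden. Then for some query $\phi$, after changing its sign if necessary, the value $v_g=\langle e_g,\phi\rangle$ exceeds its mean $\bar v$ by more than $\tau$ with probability at least $\kappa/2$. Markov's inequality for $v_g+1\in[0,2]$ gives
$$\Pr(v_g\le\bar v+\tau/4)\ge\tau/9\ge\kappa/2 .$$
Ask $\phi$ with tolerance $\tau/4$ and delete the inconsistent hypotheses. The two groups above are more than $3\tau/4$ apart, so at least one of them is deleted entirely.

Suppose instead that $g$ is hidden. Take $g_0$ within $2\varepsilon$ of half of $V$, and ask for the error of $g_0$. If the answer is at most $2\varepsilon+\tau/4$, output $g_0$, whose error is at most $3\varepsilon$. Otherwise delete the ball of radius $2\varepsilon$ around $g_0$, which does not contain the target.

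Every query but the last removes at least a $\kappa/2$ fraction of $V$, and $V$ never becomes empty. This gives the bound. ∎

### A.4 Proof of Theorem 1

**(a)** Let $q=\mathrm C(\mathcal H,\varepsilon,\tau)$. The student accepts $g$ if the empirical mean of every $\phi\in\Phi_g$ is within $\tau/2$ of $\langle P_g,\phi\rangle$. It outputs any accepted hypothesis.

For a channel, the pairs $(x_i,S_i)$ are t-wise independent. By (3) and a union bound, the target $f$ is accepted with probability at least $0.95$ once $n\ge16t\tau^{-2}(20q)^{2/t}$.

Fix $g$ with $\operatorname{dist}(f,g)>\varepsilon$. No labeling passes both $f$ and $g$. By compactness and the minimax theorem, there are linear combinations $u$ of $\Phi_f$ and $v$ of $\Phi_g$, with total absolute coefficient sum at most one, such that
$$\langle T-P_f,u\rangle+\langle T-P_g,v\rangle>\tau\quad\text{for every labeling }T .$$
Put $w_g(x)=\min_S(u+v)(x,S)\in[-1,1]$ and $\lambda_g=\langle P_f,u\rangle+\langle P_g,v\rangle$. Minimizing over $T$ gives $\mathbb Ew_g>\lambda_g+\tau$.

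The function $w_g$ depends only on the instance, so Hoeffding's inequality applies. If $n\ge8\tau^{-2}\ln(20|\mathcal H|)$, then with probability at least $0.95$ its empirical mean exceeds $\lambda_g+\tau/2$ for all such $g$. If $f$ and $g$ were both accepted, the empirical mean of $u+v$ would be at most $\lambda_g+\tau/2$. This is impossible because $u+v\ge w_g$.

**(b)** Use (2) with $K=|\mathcal S|$, and put $\tau=\tau_0/8$. Let $\mathcal B_f$ be the set of labelings $T$ for which the student, on $n$ i.i.d. examples from $(\mu,T)$, comes within $\varepsilon$ of $f$ with probability at most $1/2$. If $\operatorname{dist}(f,g)>2\varepsilon$, every labeling lies in $\mathcal B_f\cup\mathcal B_g$. So it suffices to choose $\Phi_f$ such that no member of $\mathcal B_f$ passes $f$.

By Lemma 1, no random element of $\mathcal B_f$ is $(\tau_0,\kappa_0)$-hidden around $P_f$. Otherwise some t-wise teacher would hold the success probability to at most $0.51$.

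Call $|\langle T-P_f,\phi\rangle|$ the *deviation* of $T$ on $\phi$. Rounding the entries of $\phi$ to multiples of $\tau_0/4$ changes it by at most $\tau_0/4$. Thus, for every finitely supported law on $\mathcal B_f$, some rounded query has deviation above $4\tau$ with probability at least $\kappa_0$. There are finitely many rounded queries. The minimax theorem therefore gives a law $\nu$ on them under which every $T\in\mathcal B_f$ has deviation above $4\tau$ with probability at least $\kappa_0$.

We finish by double sampling. Draw independent lists $\Phi,\Phi'$ of $q\ge8/\kappa_0$ queries from $\nu$. Suppose some $T\in\mathcal B_f$ has all deviations at most $\tau$ on $\Phi$. With conditional probability at least $1/2$, it has at least $\kappa_0q/2$ deviations above $4\tau$ on $\Phi'$.

By Hoeffding's inequality, some empirical measure on $L=\lceil2\tau^{-2}\ln(8q)\rceil$ points of $\mathcal X\times\mathcal S$ matches $(\mu,T)$ to within $\tau$ on all $2q$ queries. This measure has no deviation above $3\tau$ on $\Phi$, and at least $\kappa_0q/2$ such deviations on $\Phi'$. For a fixed empirical measure, randomly swapping corresponding entries of the two lists shows that this has probability at most $2^{-\kappa_0q/2}$.

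Hence $\Phi$ fails with probability at most $2(K|\mathcal X|)^L2^{-\kappa_0q/2}$. This is below one for some $q\le N^{O(t)}\log^2(2|\mathcal X|)$. ∎

### A.5 Proof of Theorem 2

**(a)** Estimate $\langle e_f,\phi\rangle$ by
$$\widehat\phi=\frac1n\sum_i\sum_j\psi_j(S_i)\phi(x_i,j).$$
Given the instances, its mean is $n^{-1}\sum_i\phi(x_i,f(x_i))$. Apply (3) to the reports conditionally on the instances, and then to the instances. Since $B\ge1$,
$$\|\widehat\phi-\langle e_f,\phi\rangle\|_{L^t}\le4B\sqrt{t/n}. \tag{4}$$

Let $z$ map instances to laws on $\mathcal Y$. Run the SQ algorithm for at most $q$ queries, answering each $\phi$ by $\langle z,\phi\rangle$. Let $\Psi_z$ contain its queries and their negatives, and let $h_z$ be its output, or an arbitrary classifier if it has none. If $\langle e_f-z,\phi\rangle\le\tau$ for all $\phi\in\Psi_z$, the answers were valid, and so $h_z$ has error at most $\varepsilon$. Set
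$$R=\lceil8c/\tau^2\rceil+1,\qquad\sigma=\frac{\tau}{4\ln(100R(2q+1))},\qquad\zeta=\frac{\sigma}{100R}.$$

*An ideal process.* Start from uniform $z$ and run at most $R$ rounds. In each round, give $\phi\in\Psi_z$ the score $\langle e_f-z,\phi\rangle$, and give an extra option "stop" the score $3\tau/4$. Choose an option with probability proportional to $\exp(\text{score}/\sigma)$. On "stop", output $h_z$. On $\phi$, replace $z$ by the pointwise Euclidean projection of $z+\frac{\tau}{2c}\phi$ onto the simplex.

With probability at least $0.99$, every chosen option has score within $\tau/4$ of the best. On this event, stopping implies that all scores are at most $\tau$, so the output is accurate. Also, every update has score at least $\tau/2$. Since $\langle\phi,\phi\rangle\le c$, it decreases $\langle e_f-z,e_f-z\rangle$ by at least $\tau^2/(4c)$. This quantity starts at no more than 2, so the process stops within $R$ rounds.

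*The student.* The student runs the same process with $\widehat\phi$ in place of $\langle e_f,\phi\rangle$. Take
$$n\ge16B^2t\,\zeta^{-2}(100Rq)^{2/t}.$$
The ideal trajectory is independent of the data. By (4) and a union bound, with probability at least $0.99$ all queries along it are estimated to within $\zeta$.

Fix the data and a trajectory with this property. Its probability under the student is at least $e^{-2R\zeta/\sigma}=e^{-0.02}$ times its ideal probability. The student therefore succeeds with probability at least $0.98e^{-0.02}>0.96$.

**(b)** Use (2) with $K=c$, so that $5\kappa_0\le\tau_0\le\varepsilon$. If the uniformly random element of $V\subseteq\mathcal H$ is $(\tau_0,\kappa_0)$-hidden, then Lemma 2 and averaging give a member within $2\varepsilon$ of at least half of $V$. Apply Lemma 3.

**(c)** Suppose (1) fails at $p$. The compact convex sets
$$\Big\{\Big(p_y\sum_{y'}p_{y'}W(y,y')\Big)_y:\ W\text{ symmetric}\Big\}\qquad\text{and}\qquad\prod_yp_y\mathcal Q_y$$
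are then disjoint. Separating them gives functions $a_y:\mathcal S\to[-1,1]$ with
$$u:=\sum_{y,y'}p_yp_{y'}\max_S\frac{a_y(S)+a_{y'}(S)}2\ <\ v:=\sum_yp_y\min_{P\in\mathcal Q_y}\mathbb E_Pa_y .$$
The inequality is strict, so we may perturb $p$ to have positive dyadic entries. Put $\delta=(v-u)/3$.

Let $\mathbb F$ be the field with $2^\ell$ elements, and let $\chi:\mathbb F\to\mathcal Y$ map the uniform law to $p$. On $\mathbb F^2$, take the hypotheses
$$f_b(x',x'')=\chi(x'+bx''),\qquad b\in\mathbb F .$$
On a uniform instance, two distinct hypotheses give independent labels with law $p$.

The student maximizes the score $n^{-1}\sum_ia_{h(x_i)}(S_i)$ over $h\in\mathcal H_\ell$. For some $n=O(\ell/\delta^2)$, the following both hold with probability at least $0.9$.

- The score of the target $f$ is at least $v-\delta$. This follows from Chebyshev's inequality, applied to the reports given the instances and then to the instances.
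- For every $h\ne f$, the average of the scores of $h$ and $f$ is at most $u+\delta$. Indeed, this average is at most the empirical mean of $\frac12\max_S(a_{f(x)}(S)+a_{h(x)}(S))$, which depends only on the instances. Hoeffding's inequality and a union bound apply.

Since $v-\delta>u+\delta$, the target is the unique maximizer.

For the SQ bound, note that the functions $e_{f_b}-p$ are pairwise orthogonal and have norm at most one. Answer every query $\phi$ by $\langle p,\phi\rangle$. By Bessel's inequality, this answer is invalid for at most $c/\tau^2$ targets. Distinct targets are at distance $1-\|p\|_2^2$. With $\varepsilon_0=(1-\|p\|_2^2)/3$, a correct algorithm must therefore exclude all targets but one. ∎

### A.6 Proof of Theorem 3

*Necessity.* Apply (1) at $(p,1-p,0,\dots,0)$. Let $w$ be the probability that $1\in S$ under $W(1,2)$. Row 2 gives $pw\le\gamma$, and row 1 gives $(1-p)(1-w)\le\Delta$. Hence
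$$\frac\gamma p+\frac\Delta{1-p}\ge1\qquad\text{for all }p\in(0,1). \tag{5}$$
The infimum of the left side is $(\sqrt\Delta+\sqrt\gamma)^2$.

*Sufficiency.* Assume (5). For $p\in(0,1)$, choose $w_{01}=w_{10}$ with
$$\max\Big\{\gamma,\,1-\frac\Delta{1-p}\Big\}\le w_{01}\le\min\Big\{1-\Delta,\,\frac\gamma p\Big\}.$$
This is possible by (5) and $\Delta+\gamma<1$. Set
$$w_{00}=\frac{\gamma-pw_{01}}{1-p}\in[0,\gamma],\qquad w_{11}=\frac{1-\Delta-(1-p)w_{01}}p\in[1-\Delta,1].$$
For $p\in\{0,1\}$, take $w_{00}=\gamma$ and $w_{11}=1-\Delta$, with $w_{01}=1-\Delta$ if $p=0$ and $w_{01}=\gamma$ if $p=1$. In all cases,
$$(1-p)w_{00}+pw_{01}=\gamma,\qquad(1-p)w_{10}+pw_{11}=1-\Delta .$$

Given a law $(p_j)$ on $\mathcal Y$, carry out this construction for each $p_j$. Let $W(y,y')$ include label $j$ with probability $w_j(y,y')$, the entry indexed by $(\mathbb I(y=j),\mathbb I(y'=j))$, independently over $j$. This $W$ is symmetric and satisfies (1).

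*Sets of size k.* If $c=2$, then $k=1$ and $\Delta=\gamma$. Report $\{1\}$ with probability $w_1(y,y')$, and $\{2\}$ otherwise.

Now suppose $\sqrt\Delta+\sqrt\gamma>1$. Choose $\delta>0$ so small that $\Delta'=(\Delta-\delta)/(1-2\delta)$ and $\gamma'=(\gamma-\delta)/(1-2\delta)$ are positive and satisfy (5). Construct $w_j'$ for these parameters, and put
$$w_j=\delta+(1-2\delta)w_j'\in[\delta,1-\delta].$$
These probabilities have the row means required for $(\Delta,\gamma)$. The excess size
$$E(y,y')=\sum_jw_j(y,y')-k=\sum_j\big(w_j(y,y')-\gamma\big)-(1-\Delta-\gamma)$$
is symmetric and has zero row means. For $j\notin\{y,y'\}$, we have $|w_j-\gamma|\le\min\{1,p_j/(1-p_j)\}\le2p_j$. Thus $|E|\le5$.

If $c\ge5/\delta$, the numbers $w_j-E/c$ lie in $[0,1]$, sum to $k$, and keep the required row means. Every such vector is the vector of inclusion probabilities of a law on k-subsets. Choosing the same law for $(y,y')$ and $(y',y)$ gives $W$. ∎

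### A.7 Proof of Theorem 4

The type is symmetrizable at $(1-s,s,0,\dots,0)$ for every $s\le2^{-r}$. To see this, take
$$W(1,2)=W(2,2)=P_2,\qquad W(1,1)=\frac{P_1-sP_2}{1-s}.$$

Use (2) with $K=c$. We verify the hypothesis of Lemma 3 with $\tau=\tau_0/(2r)$ and $\kappa=\kappa_0/(2r)$. Since $r\le n$, this proves the theorem.

Let the uniformly random element of $V\subseteq\mathcal H$ be $(\tau,\kappa)$-hidden, with mean $z$. Build $F\in\mathcal H^{(r)}$ from independent uniform elements $g_1,\dots,g_{2r}$ of $V$. Put $w(x)=\Pr(g_1(x)<g_2(x))\le1/2$. The mean of $e_F$ is $\tilde z=(1-w^r,w^r,0,\dots,0)$.

Fix a query $\phi$ and reveal the $g_l$ one at a time. The l-th increment of the conditional expectation of $\langle e_F,\phi\rangle$ is $\langle e_{g_l}-z,\phi_l\rangle$. Here $\phi_l(x,j)$ is the average of $\phi(x,F(x))$ over the later hypotheses, with $g_l(x)$ replaced by $j$. This is a query independent of $g_l$. A union bound over the $2r$ increments shows that $F$ is $(\tau_0,\kappa_0)$-hidden.

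Let $F'$ be an independent copy of $F$. By Lemma 2, $\operatorname{dist}(F,F')\le2\varepsilon_r$ with probability at least $0.78$. Using $e_{F'}$ and $\tilde z$ as queries, with probability at least $1-2\kappa_0$ we also have
$$\operatorname{dist}(F,F')=1-\langle e_F,e_{F'}\rangle\ge1-\langle\tilde z,\tilde z\rangle-2\tau_0\ge\mathbb Ew^r-2\tau_0 .$$
The two events intersect, and $\tau_0\le\varepsilon_r$. By Jensen's inequality,
$$(\mathbb Ew)^r\le\mathbb Ew^r\le4\varepsilon_r=(\varepsilon/2)^r .$$
Hence $\mathbb E\operatorname{dist}(g_1,g_2)=2\,\mathbb Ew\le\varepsilon$. By averaging and Markov's inequality, some member of $V$ is within $2\varepsilon$ of at least half of $V$. ∎

### A.8 Proof of Theorem 5

*The teacher.* Fix an odd $L\ge1/\eta$. Draw $u$ uniformly from $\{\pm1\}^m$. Let the instance list all multilinear monomials in $u$ of degree at most $\lceil A_0\sqrt m\rceil$, where $A_0=A_0(L)$ is a large constant. For large $m$, the dimension satisfies $\sqrt m\le\log_2d=O(\sqrt m\log m)$. Therefore $m=\Omega((\log d/\log\log d)^2)$.

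The target is $f\equiv1$. Draw $w$ uniformly from $\{\pm1\}^m$, let $D(u,w)$ be the Hamming distance, and put
$$E_w=\{u:L\text{ divides }D(u,w)\}.$$
The labeling $T_w$ reports label 2 with probability one on $E_w$, and with probability $\eta'=(\eta-1/L)/(1-1/L)$ elsewhere. Thus
$$T_w(u,2)-\eta=\frac{1-\eta'}L\sum_{j=1}^{L-1}e^{2\pi\mathrm ijD(u,w)/L}.$$

Every Fourier coefficient of the j-th summand has modulus $|\cos(\pi j/L)|^{m-s}|\sin(\pi j/L)|^s$ for some $s$. Since $L$ is odd, this is at most $\lambda^m$ for some $\lambda=\lambda(L)<1$. The functions $T_w$ are translates of one another, so Parseval's identity gives
$$\mathbb E_w\langle T_w-P_f,\phi\rangle^2\le4\lambda^{2m}\quad\text{for every query }\phi .$$
By Chebyshev's inequality, $T_w$ is $(\tau_0,\kappa_0)$-hidden around $P_f$ whenever $n\le e^{a'm}$, for a constant $a'=a'(L,t)>0$. By Lemma 1, its sample is within total variation $0.01$ of that of a t-wise teacher with noise rate exactly $\eta$.

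*Failure of ERM.* We approximate $E_w$ on the middle layers of the cube, as in Aspnes et al. (1994). Let $J$ be the set of multiples of $L$ within $A_1\sqrt m$ of $m/2$. Let $h_w$ predict 2 exactly when
$$\prod_{j\in J}\big((D(u,w)-j)^2-\tfrac14\big)<0,$$
that is, when $D(u,w)\in J$. For large $A_1$ and $m$, this subset of $E_w$ has measure at least $3/(4L)$. The distance $D$ is affine in $u$. So $h_w$ is a halfspace in the features, provided $A_0$ is large compared with $A_1$.

Under $T_w$, the risk $\Pr(h(x)\notin S)$ of $h_w$ is lower than that of $f$ by at least $3/(4L)$. A hypothesis within $1/(2L)$ of $f$ gains at most $1/(2L)$. For $n\ge Ad$, the VC inequality makes all empirical risks accurate to within $1/(10L)$, with probability at least $0.99$. Every ERM solution then has error greater than $1/(2L)$. For the t-wise teacher, this holds with probability at least $0.98$.

*An efficient student.* Halfspaces on $\{\pm1\}^d$ have a distribution-free polynomial-time SQ algorithm with success probability $0.99$. It makes $q=\mathrm{poly}(d,1/\varepsilon)$ queries of tolerance $\tau=1/\mathrm{poly}(d,1/\varepsilon)$ (Blum et al., 1998; Dunagan and Vempala, 2008).

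Answer each query by $\widehat\phi$ plus fresh noise uniform on $[-\tau,\tau]$. Compare this with the run that adds the same kind of noise to the exact value $\langle e_f,\phi\rangle$. That run is a valid SQ execution and is independent of the data. Given the data, the two laws of the answer to $\phi$ are within total variation $|\widehat\phi-\langle e_f,\phi\rangle|/(2\tau)$.

Sum along the exact run and apply (4) with $t=2$. The two transcripts are within total variation $O(qB/(\tau\sqrt n))$, where $B\le2/(1-2\eta)$. Taking $n=O(q^2B^2/\tau^2)$ makes this at most $0.01$, which completes the proof. ∎
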